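# Distillation with Side Information: A Square-Root Law for the Communication Cost of Learning across Two Heterogeneous Sectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical federated learning (FL) with distillation tries to save communication by reusing data that the receiver already holds. We study how much such data can save. We consider a bounded loss, any class of $b$-bit models, $d$-bit examples with $d\le b$, a fixed target excess risk, and unlimited local computation. Sending a sufficient training set costs $O(bd)$ bits. We show that two sectors with arbitrary distributions, $n=\tilde\Omega(b)$ examples each, and no reference data can agree on an ensemble that competes with the best model in the class using
$$\tilde O\big(b\sqrt d+b^2d/n\big)$$
bits. For worst-case classes with $b\le 2^{d^{1/4}}$, this is optimal up to logarithmic factors at every such $n$, whereas agreeing on a single model from the class takes $\tilde\Omega(bd)$ bits. Suppose next that the server holds a polynomially large private unlabeled reference dataset whose distribution covers the sectors' inputs. Then a single model can be learned from $M\le d$ sectors in one round with $\tilde O(b\sqrt{dM}+b^2d/n)$ bits. For two sectors and $n\le b\sqrt d$, no interactive protocol improves on this beyond logarithmic factors on the same classes.

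## 1. Introduction

Ensemble distillation handles heterogeneous data in FL by fitting a student to the client models on a set of inputs [16, 17, 21]. FedDF [17] takes these inputs from a reference dataset at the server. The FedHEAD scheme of Chowdhury, Liang, Tizghadam and Albanese [8] groups the clients into sectors and uses a client leader's own data instead, and its extension FedHEAD+ uses both. The analysis in [8] assumes strongly convex losses and a uniformly accurate teacher. It leaves a basic question open: how much communication can the receiver's data save when nothing is assumed about the model or the heterogeneity?

The benchmark is to send the data. If a model has $b$ bits and an example has $d$ bits, then $O(b)$ examples, or $O(bd)$ bits, suffice at a fixed accuracy. The best general protocols that we know also send examples [2, 7, 9, 15]. They cost $\tilde O(Vd)$ bits for a class of VC dimension $V\le b$, which is $\tilde O(bd)$ in the worst case. Appendix A reviews this work and the origins of our tools.

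We show that this benchmark can be beaten by a polynomial factor. A sector distills its data into synthetic examples and sends only a short hash of them, which the receiver decodes with the help of its own data. We call this federated side-information distillation (FedSID).

The results are as follows. They concern bounded losses, a fixed accuracy, and $d\le b$, and the protocols are not computationally efficient.

- Without reference data, FedSID lets two sectors with $n=\tilde\Omega(b)$ examples each agree on a gated ensemble using $\tilde O(b\sqrt d+b^2d/n)$ bits, for every class and all distributions. With enough local data, this is the size of about $\sqrt d$ models instead of $d$. For any fixed number of sectors and enough local data, a variant uses $\tilde O(bd^{2/3})$ bits.

- With a large enough private reference dataset that covers the sectors' inputs, FedSID+ learns a single model from $M\le d$ sectors using $\tilde O(b\sqrt{dM}+b^2d/n)$ bits. Each sector uploads once, and the server sends only the final model.

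- For $b\le2^{d^{1/4}}$, we construct a class on which the two-sector cost of FedSID is optimal up to logarithmic factors, among all interactive protocols. The same holds for FedSID+ when $n\le b\sqrt d$. On this class, a protocol that has no reference data and must return a single model needs $\tilde\Omega(bd)$ bits.

## 2. Preliminaries

A server is connected to $M$ sectors. As in [8], only the traffic outside the sectors is counted. We treat each sector as one party. If its clients may not pool their data, each client should be read as a sector. We make no formal privacy claim.

Examples lie in a finite set $\mathcal X\times\mathcal Y$ of size at most $2^d$. The class $\mathcal H$ contains at most $2^b$ predictors, where $3\le d\le b$. The loss $l$ takes values in $[0,1]$, and $l_f(x,y)=l(f(x),y)$. For a measure $P$ and a function $\phi$, we write $P(\phi)=\sum_zP(z)\phi(z)$.

The $m$-th sector holds a set $S_m$ of $n$ independent examples from an arbitrary distribution $D_m$. Its empirical distribution is $P_m$. Given known weights $p_m>0$ that sum to one, the global loss is
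$$\mathcal L(f)=\sum_{m=1}^Mp_mD_m(l_f).\tag{1}$$
The parties share random coins. The *cost* of a protocol is the largest total number of bits that it can send, with a broadcast counted once.

**Definition 1 (Accurate protocol)** *A protocol is $\epsilon$-accurate if, for all $D_1,\dots,D_M$, with probability at least $1-\epsilon$ all sectors end with the same predictor $f$ and $\mathcal L(f)\le\min_{h\in\mathcal H}\mathcal L(h)+\epsilon$. It is proper if $f\in\mathcal H$.*

We fix $\epsilon\in(0,1)$. The notation $O_\epsilon$ hides factors polynomial in $1/\epsilon$, and $\tilde O$ also hides logarithmic factors. Divergences are in nats, and $\mathrm{KL_s}(p,q)=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)$. Appendix B gives the naive protocol and a table of all costs.

## 3. Proposed Federated Side-Information Distillation

We describe FedSID, bound its cost from both sides, and then extend it to a server with reference data.

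### 3.1. Description of FedSID Algorithm

Set
$$\xi=\frac\epsilon{20},\qquad\alpha=\frac\xi d,\qquad\beta=\frac\xi b,\qquad s=\Big\lceil\frac{b+\ln(1/\xi)}{2\xi^2}\Big\rceil.$$
Let $\mathcal Z=(\mathcal X\times\mathcal Y)\cup\{\perp\}$ and $\mathcal I=\mathcal H\times\{+,-\}$. A *test family* consists of functions $\phi_i:\mathcal Z\to[-1,1]$, $i\in\mathcal I$, with $\phi_{(h,-)}=-\phi_{(h,+)}$ and $\phi_i(\perp)=0$.

Given a test family and a finite measure $P$ on $\mathcal X\times\mathcal Y$, define a distribution $\pi_P$ over synthetic examples and a distribution $\mu_P$ over tests by
$$\pi_P(z)\propto\exp\Big(\frac1\alpha\sum_i\mu_P(i)\phi_i(z)\Big),\qquad \mu_P(i)\propto\exp\Big(\frac1\beta(P-\pi_P)(\phi_i)\Big).\tag{2}$$
We measure the heterogeneity between two measures by
$$\Gamma(P,Q)=\sum_i\big(\mu_P(i)-\mu_Q(i)\big)(P-Q)(\phi_i).\tag{3}$$

**Lemma 2** *Equations (2) have a unique solution. If $P$ has mass at most one, then $|P(\phi_i)-\pi_P(\phi_i)|\le2\xi$ for all $i$. For all finite measures $P$ and $Q$,*
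$$\alpha\,\mathrm{KL_s}(\pi_P,\pi_Q)+\beta\,\mathrm{KL_s}(\mu_P,\mu_Q)=\Gamma(P,Q).\tag{4}$$

A sender who knows $p$ can convey a sample of $p$ to a receiver who knows $q$ in about $\mathrm{KL}(p\|q)$ bits [6]. We call this *sending a sample of $p$ against $q$*. Lemma 9 in Appendix C gives the precise statement.

Let $M=2$ and let sector 1 be the leader. The sectors maintain a common gate $g:\mathcal X\times\mathcal Y\to\mathbb R$. With $W=(|\mathcal Y|/\xi)^4$ and $a_g=1/(1+e^g/W)$, define
$$P_g=a_gP_2,\qquad Q_g(x,y)=\frac{P_1(x)\,e^{g(x,y)}}{|\mathcal Y|},\qquad U_g=\{x:\max_yg(x,y)\le\ln W\}.\tag{5}$$
Here $P_1(x)$ is the input marginal. Sector 2 knows $P_g$, the leader knows $Q_g$, and both know $U_g$. The tests associated with $g$ are
$$\phi_{(h,\pm)}(x,y)=\pm\frac{\mathbb 1[x\in U_g]\;l_h(x,y)}{2a_g(x,y)}.\tag{6}$$
They lie in $[-1,1]$ because $a_g\ge1/2$ over $U_g$. FedSID has an integer parameter $T\le d$ and two phases.

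**Gate training phase.** Start from $g_0=0$, and draw $t^*$ uniformly from $\{0,\dots,T-1\}$ using the shared coins. For each $t<t^*$, use the tests associated with $g_t$. Sector 2 sends a sample $i_t$ of $\mu_{P_{g_t}}$ against $\mu_{Q_{g_t}}$. The leader sends a sample $j_t$ of $\mu_{Q_{g_t}}$ against $\mu_{P_{g_t}}$. Both set
$$g_{t+1}=g_t+\frac{\phi_{i_t}-\phi_{j_t}}{2\sqrt T}.\tag{7}$$

**Distillation phase.** Let $g=g_{t^*}$ and $U=U_g$. Sector 2 sends a sample $(z_1,\dots,z_s)$ of $\pi_{P_g}^{\otimes s}$ against $\pi_{Q_g}^{\otimes s}$. The leader and sector 2 then compute, respectively,
$$h_1\in\arg\min_{h\in\mathcal H}\Big\{p_1P_1(\mathbb 1_Ul_h)+\frac{2p_2}s\sum_{k=1}^s\phi_{(h,+)}(z_k)\Big\},\qquad h_2\in\arg\min_{h\in\mathcal H}P_2(\mathbb 1_{U^c}l_h).\tag{8}$$
They exchange these models and output the ensemble that equals $h_1$ on $U$ and $h_2$ elsewhere. The gate is built from up to $2T$ further models. The server only relays messages and need not learn the gate.

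### 3.2. Communication Analysis of FedSID

**Theorem 3** *Let $M=2$ and $\ell=\ln(2|\mathcal Y|)$. There is a constant $c_\epsilon$, polynomial in $1/\epsilon$, such that for every class $\mathcal H$ and every $n\ge c_\epsilon\ell b$, FedSID with a suitable $T$ is $\epsilon$-accurate and has cost*
$$O_\epsilon\Big(\ell\,b\sqrt d+\ell^2\,\frac{b^2d}n\Big).\tag{9}$$

The proof rests on (4). When the heterogeneity is $\Gamma$, a synthetic example costs about $d\Gamma$ bits and a test costs about $b\Gamma$ bits. By (3), the exchanged tests also distinguish $P_g$ from $Q_g$ with advantage $\Gamma$, so expensive tests make fast progress on the gate. A potential argument bounds the average of $\Gamma$ over $T$ steps by about $1/\sqrt T$. The two phases therefore cost about $b\sqrt T$ and $bd/\sqrt T$. The gate generalizes once $n$ exceeds the cost of the first phase. Appendix D gives the details.

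Both terms in (9) are necessary, and so is the use of an ensemble.

**Theorem 4** *There is an absolute constant $c>0$ with the following property. For all sufficiently large $d$ and all $d\le b\le2^{d^{1/4}}$, there is a class of binary classifiers with these parameters such that, under the 0-1 loss and with two sectors of equal weight, every $0.01$-accurate protocol has cost at least*

*(i) $c\,b^2d/(n\log^2b)$ if $b\le n\le b\sqrt d$, even when the server is given the exact pooled input distribution;*

*(ii) $c\,b\sqrt d/\log b$ for every $n$, if the server has no data;*

*(iii) $c\,bd/\log b$ for every $n$, if the server has no data and the protocol is proper.*

The proof is in Appendix E.

**Remark 5** *In the common range of Theorems 3 and 4, the worst-case cost of reference-free learning between two sectors is $\tilde\Theta(b\sqrt d+b^2d/n)$. It falls in inverse proportion to the amount of local data until $n\approx b\sqrt d$, and then stops falling. Theorem 3 applies, for example, to linear classifiers with $p$ features and a constant number of bits per feature and weight. For these it gives $O_\epsilon(p^{3/2})$ bits once $n\ge c_\epsilon' p^{3/2}$, compared with order $p^2$ for sending examples.*

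A third party may be unable to decode the tests that two sectors exchange. Sending the tests in full removes this obstacle at a higher cost.

**Theorem 6** *For every $M$ and $\epsilon$ there is a constant $c_{M,\epsilon}$, polynomial in $M/\epsilon$, such that for every class and every $n\ge c_{M,\epsilon}bd^{2/3}$, some $\epsilon$-accurate protocol without reference data has cost at most $c_{M,\epsilon}\,\ell\,bd^{2/3}$. The server also learns its predictor.*

The proof is in Appendix D.3. We do not know whether the exponent $2/3$ is optimal.

### 3.3. Extension to FedSID+

Now let the server hold $n_{\rm ref}$ independent unlabeled inputs from a distribution $R$. We assume that $R$ *covers* the sectors, meaning that the input marginals satisfy
$$D_m(x)\le\kappa R(x)\quad\text{for all }m\text{ and }x,\tag{10}$$
for a known $\kappa$. The pooled input distribution satisfies (10) with $\kappa=1/\min_mp_m$. A leader with enough inputs satisfying (10) can also act as the server.

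In this setting the server can guess the gate, so no interaction is needed. We use the fixed tests $\phi_{(h,\pm)}=\pm l_h$ and set $T=\lceil d/M\rceil$ and $s_m=\lceil p_ms\rceil$. Let $\hat R$ be the empirical reference distribution with a uniformly random label attached. Let $R_g$ be the probability distribution proportional to $e^g\hat R$.

The *reference walk* starts at $g_0=0$ and moves by
$$g_{t+1}=g_t+\frac{\phi_{i_t}-\phi_{j_t}}{\sqrt T},\qquad i_t,j_t\ \text{drawn independently from }\mu_{R_{g_t}}.\tag{11}$$
Run this walk, choose $t$ uniformly from $\{0,\dots,T-1\}$, and draw $s_m$ independent examples from $\pi_{R_{g_t}}$. Let $\nu_m$ be the resulting law on $\mathcal Z^{s_m}$. The server can compute it alone.

**Sector distillation phase.** Sector $m$ sends a sample $(z_{m,k})_{k\le s_m}$ of $\pi_{P_m}^{\otimes s_m}$ against $\nu_m$, in one message of fixed length. The message does not depend on the reference dataset.

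**Server distillation phase.** The server decodes the messages and broadcasts a model $h\in\mathcal H$ that minimizes
$$\sum_{m=1}^M\frac{p_m}{s_m}\sum_{k=1}^{s_m}\phi_{(h,+)}(z_{m,k}).\tag{12}$$

**Theorem 7** *Let $M\le d$, $n\ge s$, and $n_{\rm ref}\ge40\kappa\sqrt T\,\big(2Tb+\ln(M/\xi)\big)$. For every class, FedSID+ is proper and is $\epsilon$-accurate on all distributions satisfying (10). Its cost is*
$$O_\epsilon\Big(b\sqrt{dM}\,\ln(2\kappa d|\mathcal Y|)+\frac{b^2d}n\Big).\tag{13}$$

The proof is in Appendix F.

**Remark 8** *For two sectors and $n\le b\sqrt d$, this one-round cost matches Theorem 4(i) up to logarithmic factors. For $n\ge b\sqrt d$, comparison with Theorem 4(iii) shows that private reference data reduce the worst-case cost of learning a single model by a factor $\tilde\Omega(\sqrt d)$. A mismatch $\kappa$ increases the required reference size linearly, but the communication only logarithmically.*

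## 4. Conclusion

For finite classes, bounded losses, and $d\le b\le2^{d^{1/4}}$, we have determined up to logarithmic factors the worst-case communication needed for two sectors to learn a common predictor at a fixed accuracy without reference data. With enough local data, a gated ensemble saves a factor of about $\sqrt d$ over sending examples, while a single model saves essentially nothing. Private reference data give the same saving for a single model in one round.

Three questions remain. When a party without data must also learn the predictor, the optimal cost for large $n$ lies between $\tilde\Omega(b\sqrt d)$ and $\tilde O(bd^{2/3})$. With reference data and $n>b\sqrt d$, we have no matching lower bound. Finally, our decoders use exhaustive search, and we do not know which classes admit efficient ones.

# Supplementary Material

## Appendix A. Related Works

**Distillation in FL.** FedMD [16] uses a dataset known to all clients, FedDF [17] uses one at the server, and FedGen [21] and FedHEAD [8] use none. Distilled examples are uploaded in [20]. Afonin and Karimireddy [1] ask for model-agnostic protocols without public data and analyze kernel regression. Jang et al. [14] show that, for convex losses, weighting the clients by their input densities gives an optimal ensemble, and they estimate these weights with discriminators. Our guarantees need neither convexity nor accurate density estimates.

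**Communication complexity of learning.** Protocols based on sampling and boosting [2, 7, 9, 15] send a number of examples nearly linear in the VC dimension $V$. Theorem 3 improves on them at a fixed accuracy when $n\ge b\sqrt d$ and $V\gg b/\sqrt d$. We do not improve their dependence on $\epsilon$. The nearly tight bounds for halfspaces in [5] concern classifiers that are correct on every input example, which is a different requirement. Proper and improper learning were separated through set disjointness in [15]. Theorem 4(iii) follows that pattern and is included for comparison.

**Origins of the techniques.** Equations (2) describe a logit equilibrium [18] of the game between data and queries used in private data release [12]. Training a gate on distinguishing tests follows the boosting argument of [19], and rejecting inputs that one party recognizes as foreign appears in [11]. Lemma 9 is a version of the sampling protocol of Braverman and Rao [6]. Related side-information coding is applied to model updates in [13]. Appendix F uses the replace-one argument of [4], and Appendix E uses the information complexity method of [3, 6]. The new step is to use (4) to charge the cost of sending both examples and tests to the progress of the gate.

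## Appendix B. Naive Aggregation and Summary of Costs

Hoeffding's inequality and a union bound over $\mathcal H$ give the following fact.

**(H)** Consider a weighted average over independent examples in which every weight is at most $1/s$. For any $[0,1]$-valued functions indexed by $\mathcal H$, all the averages are within $\xi$ of their means, except with probability $\xi$.

Hence, if $n\ge s$, sector $m$ may send $\lceil p_ms\rceil$ raw examples and let the server minimize their weighted loss. This protocol is proper and costs $O_\epsilon((b+M)d)$ bits.

Table 1: Worst-case cost for two sectors, under the conditions of Theorems 3, 4 and 7.

| Reference data | Output | Upper bound | Lower bound |
|---|---|---|---|
| None | Single model | $\tilde O(bd)$ | $\tilde\Omega(bd)$ |
| None | Ensemble | $\tilde O(b\sqrt d+b^2d/n)$ | $\tilde\Omega(b\sqrt d+b^2d/n)$ |
| Private to the server | Single model | $\tilde O(b\sqrt d+b^2d/n)$ | $\tilde\Omega(b^2d/n)$ for $n\le b\sqrt d$ |

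## Appendix C. Proof of Lemma 2 and the Sampling Lemma

### C.1. Proof of Lemma 2

The right sides of (2) define a continuous self-map of a product of two simplices, so a solution exists by Brouwer's theorem. Take any solutions for $P$ and $Q$, and take logarithms in (2). The normalizing constants vanish when summed against a difference of probability vectors. Thus
$$\alpha\,\mathrm{KL_s}(\pi_P,\pi_Q)=\sum_i(\mu_P-\mu_Q)(i)\,(\pi_P-\pi_Q)(\phi_i),$$
$$\beta\,\mathrm{KL_s}(\mu_P,\mu_Q)=\sum_i(\mu_P-\mu_Q)(i)\,\big[(P-Q)(\phi_i)-(\pi_P-\pi_Q)(\phi_i)\big].$$
Adding gives (4). In particular $\Gamma\ge0$, and the case $P=Q$ gives uniqueness.

Now let $P$ have mass at most one, and put its missing mass on $\perp$. A distribution $\nu\propto e^{F/\theta}$ on a finite set $\Omega$ satisfies $\nu(F)\ge\max F-\theta\ln|\Omega|$. Applying this first to $\mu_P$ and then to $\pi_P$ gives
$$\max_i(P-\pi_P)(\phi_i)\le\sum_i\mu_P(i)(P-\pi_P)(\phi_i)+\beta\ln|\mathcal I|\le\alpha\ln|\mathcal Z|+\beta\ln|\mathcal I|\le2\xi,$$
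since $\ln|\mathcal Z|\le d$ and $\ln|\mathcal I|\le b$. The family is closed under negation, so the bound holds in absolute value. ∎

### C.2. Sending a Sample against Side Information

**Lemma 9** *Let a sender know $p$ and a receiver know $q$, two distributions with full support on a finite set $\Omega$. Let $0<\delta\le1/2$. Using shared coins, the sender can draw $u\sim p$ and convey it in either of two ways:*

*(a) for an agreed integer $L\ge1$, by one message of $2L+O(\log(1/\delta))$ bits, with error probability at most $2\delta+2(\mathrm{KL}(p\|q)+1)/L$;*

*(b) interactively, with $O(\mathrm{KL}(p\|q)+\log(1/\delta))$ bits in expectation and error probability at most $2\delta$.*

**Proof** The coins specify independent uniform points $(u_k,v_k)\in\Omega\times[0,1]$ and independent infinite random bit strings $\sigma_k$, for $k\ge1$. The sender takes the first index $k^*$ with $v_{k^*}\le p(u_{k^*})$. Then $u=u_{k^*}$ has law $p$. Let $N=\lceil|\Omega|\ln(1/\delta)\rceil\le|\Omega|/\delta$. We have $\Pr(k^*>N)\le\delta$.

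At level $L$, the receiver lists the indices $k\le N$ with $v_k\le2^Lq(u_k)$. It looks for one whose string matches the first $2L+2\lceil\log_2(1/\delta)\rceil$ bits of $\sigma_{k^*}$. The list has expected size at most $2^L/\delta$. Hence a wrong index matches at level $L$ with probability at most $\delta2^{-L}$, and at some level with probability at most $\delta$.

If $k^*\le N$, then $k^*$ is listed as soon as $L\ge\log_2(p(u)/q(u))$. Since $\mathbb E\ln^+(q(u)/p(u))\le\mathbb E[q(u)/p(u)]=1$, we have
$$\mathbb E\log_2^+\frac{p(u)}{q(u)}\le2(\mathrm{KL}(p\|q)+1).$$
Part (a) follows from Markov's inequality. For (b), the sender first reports whether $k^*\le N$, and stops if not. The parties then try $L=1,2,\dots$ until the receiver reports a match. Each additional level costs three bits. ∎

## Appendix D. Proof of Theorems 3 and 6

### D.1. Progress of the Gate

Consider the ideal process in which every sample is decoded correctly and (7) runs for all $T$ steps. The protocol agrees with this process until its first error. Let $\Gamma_t=\Gamma(P_{g_t},Q_{g_t})$, computed with the tests of step $t$. Let $\lambda=2+\ln(1+W)=O_\epsilon(\ell)$.

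**Lemma 10** *For any fixed datasets,*
$$\sum_{t<T}\mathbb E\,\Gamma_t\le8\lambda\sqrt T\qquad\text{and}\qquad\mathbb E\,P_1(U_{g_t}^c)\le\xi^2\quad\text{for all }t\le T.$$
*This remains true for any test families that are determined by the past.*

**Proof** Define
$$\Phi(g)=1+P_2\big(\ln(1+We^{-g})\big)+Q_g(1).$$
Then $\Phi\ge1$ and $\Phi(0)=\lambda$. The function $v\mapsto\ln(1+We^{-v})$ has derivative $-1/(1+e^v/W)$ and second derivative at most $1/4$. Also $e^v\le1+v+v^2$ for $|v|\le1$. For $\gamma=1/(2\sqrt T)$ and any function $F$ with $|F|\le2$, these facts give
$$\Phi(g+\gamma F)\le\Phi(g)-\gamma(P_g-Q_g)(F)+\frac1{8T}+\frac{Q_g(1)}T\le\Big(1+\frac1T\Big)\Phi(g)-\gamma(P_g-Q_g)(F).$$
Take $F=\phi_{i_t}-\phi_{j_t}$. By (3), the conditional mean of $(P_{g_t}-Q_{g_t})(F)$ is $\Gamma_t$. Therefore
$$\mathbb E\Phi(g_{t+1})\le(1+1/T)\,\mathbb E\Phi(g_t)-\gamma\,\mathbb E\Gamma_t.\tag{14}$$
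Since $\Gamma_t\ge0$, we get $\mathbb E\Phi(g_t)\le e\lambda$ for $t\le T$. Summing (14) gives $\gamma\sum_t\mathbb E\Gamma_t\le(1+e)\lambda\le4\lambda$, which is the first claim.

By (5), $P_1(U_g^c)\le|\mathcal Y|\,Q_g(1)/W$. Its expectation at step $t$ is at most $e\lambda|\mathcal Y|/W$. Since $W\ge20^4$, we have $e\lambda\le\sqrt W$, so this is at most $\xi^2$. ∎

### D.2. Proof of Theorem 3

**Gate training phase.** Use Lemma 9(b) with $\delta=\xi/T$. Some test is decoded wrongly with probability at most $4\xi$. By (4) and Lemma 10, the expected number of bits in the ideal process is
$$O\Big(\frac1\beta\sum_{t<T}\mathbb E\Gamma_t+T\log\frac T\xi\Big)=O_\epsilon(\lambda b\sqrt T),$$
where we used $T\le d\le b$. Let $\Lambda=O_\epsilon(\lambda b\sqrt T)$ be this bound divided by $\xi$, and abort if the phase would exceed $\Lambda$ bits. This adds at most $\xi$ to the failure probability.

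**Distillation phase.** Since $t^*$ is uniform and independent of the ideal process, (4) and Lemma 10 give
$$\mathbb E\,\mathrm{KL}\big(\pi_{P_g}^{\otimes s}\,\|\,\pi_{Q_g}^{\otimes s}\big)\le\frac{8\lambda s}{\alpha\sqrt T}.$$
By Lemma 9(a) with $\delta=\xi$, a message of $O_\epsilon(\lambda bd/\sqrt T)$ bits conveys the synthetic examples, except with probability $3\xi$. Exchanging $h_1$ and $h_2$ takes $O(b)$ bits.

**Empirical loss.** By (5) and (6), $2P_g(\phi_{(h,+)})=P_2(\mathbb 1_Ul_h)$. By Lemma 2 and (H), except with probability $\xi$, the leader's objective in (8) is uniformly within $6\xi$ of $(p_1P_1+p_2P_2)(\mathbb 1_Ul_h)$. Thus $h_1$ is $12\xi$-optimal for the pooled empirical loss on $U$.

By Lemma 10 and Markov's inequality, $P_1(U^c)\le\xi$ except with probability $\xi$. In that case $h_2$ is $\xi$-optimal for the pooled empirical loss on $U^c$. The empirical loss of the ensemble therefore exceeds that of any $h\in\mathcal H$ by at most $13\xi$.

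**Generalization.** Condition on $S_2$ and the coins. Sector 2's copy of $U$ is then determined by the transcript of the first phase. It belongs to a family of at most $2^{\Lambda+1}$ sets that does not depend on $S_1$. These sets and the pairs $(h_1,h_2)$ give at most $2^{\Lambda+1+2b}$ ensembles, which include every $h\in\mathcal H$.

By Hoeffding's inequality, there is $c_1=O_\epsilon(1)$ such that if $n\ge c_1\lambda b\sqrt T$, their losses under $P_1$ and $D_1$ all differ by at most $\xi$, except with probability $\xi$. The same argument applies to $S_2$ and the leader's copy of $U$. The two copies coincide when there is no decoding error.

Altogether, the excess global loss is at most $15\xi\le\epsilon$, except with probability $12\xi\le\epsilon$. Choose
$$T=\min\big\{d,\ \lfloor(n/(c_1\lambda b))^2\rfloor\big\},$$
which is at least one by the hypothesis on $n$. Since $T\le d$, the total cost is $O_\epsilon(\lambda bd/\sqrt T)$, which gives (9). ∎

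### D.3. Proof of Theorem 6

Replace $\xi$ by $\epsilon/(20M^2)$ throughout and let $T=\lceil d^{2/3}\rceil$. Start with $V_1=\mathcal X$. In stage $k=1,\dots,M$, sector $k$ is the leader and trains one gate $g^{(m)}$ with each sector $m>k$. These gates advance together and use the same $t^*$. All test indices are broadcast in full.

In the tests (6) for each pair, replace $U_g$ by the current set
$$U=V_k\cap\bigcap_{m>k}U_{g^{(m)}}.$$
The tests remain in $[-1,1]$ and are determined by the past, so Lemma 10 applies to every pair.

At the end of the stage, each sector $m>k$ sends $s$ synthetic examples to the leader as before. The leader minimizes the first objective in (8), with one synthetic term for each $m>k$, and broadcasts the minimizer $h_k$. The final predictor equals $h_k$ on $U$, and we set $V_{k+1}=V_k\setminus U$. Stage $M$ assigns all remaining inputs.

Except with probability $4\xi$ per pair, each $h_k$ is $12\xi$-optimal on its region for the data of sectors $m\ge k$. The data ignored by this comparison have total mass $\sum_mp_mP_m(V_{m+1})$. By Lemma 10 its expectation is at most $M\xi^2$, so it is at most $M\xi$ except with probability $\xi$. The excess empirical loss is thus at most $13M\xi$.

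Given the coins, the predictor is determined by $O(M^2Tb)$ broadcast bits. Hoeffding's inequality and a union bound therefore add at most $2\xi$ to the excess loss under the stated condition on $n$, except with probability $\xi$. The excess loss and the failure probability are both at most $\epsilon$. Up to factors polynomial in $M/\epsilon$, the cost is $bT+\ell bd/\sqrt T=O(\ell bd^{2/3})$. ∎

## Appendix E. Proof of Theorem 4

We allow every message to be seen by all three parties.

### E.1. A Direct-Sum Lemma

A *gadget* consists of two laws of a triple $(A,B,\Theta)$, called null and planted. Under each law, $A$ and $B$ are independent given $\Theta$. Write $Z=(A,B)$, and let $\rho<1$ be the maximal correlation between $Z$ and $\Theta$ under the null law. Assume that the planted marginal of each of $A$, $B$ and $\Theta$ has density at most $K$ with respect to its null marginal.

Form an array with $J$ groups of $r$ cells. Independently for each group $j$, let $\tau_j=0$ with probability $1/2$, and otherwise let $\tau_j$ be uniform on $\{1,\dots,r\}$. Given $\tau$, the cells are independent. Cell $(j,i)$ is planted if $\tau_j=i$ and is null otherwise. Sector 1 receives all entries $A$, sector 2 all entries $B$, and the server all entries $\Theta$.

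**Lemma 11** *Suppose a protocol of cost $C'$ has a transcript $\Pi$ that determines numbers $G_1,\dots,G_J\in[-1,1]$. Then*
$$\frac1J\sum_j\big(\mathbb E[G_j\mid\tau_j\ne0]-\mathbb E[G_j\mid\tau_j=0]\big)\le36\sqrt{\frac{KC'}{(1-\rho)Jr}}.\tag{15}$$

**Proof** By averaging, we may fix all coins. Order the cells and put $\omega_c=(\Theta_{<c},Z_{>c})$. The chain rule and the independence of the cells given $\tau$ yield
$$\sum_cI(Z_c;\Pi\mid\Theta_c,\omega_c,\tau)\le\sum_cI(Z_c;\Pi\mid\Theta,Z_{>c},\tau)=I(Z;\Pi\mid\Theta,\tau)\le C',$$
$$\sum_cI(\Theta_c;\Pi\mid Z_c,\omega_c,\tau)\le\sum_cI(\Theta_c;\Pi\mid Z,\Theta_{<c},\tau)=I(\Theta;\Pi\mid Z,\tau)\le C'.$$

Fix a cell $c=(j,i)$. Condition on $\omega_c$ and on $\tau_{j'}$ for all $j'\ne j$. The cases $\tau_j=0$ and $\tau_j=i$ differ only in the law of cell $c$. The other unrevealed inputs are $A_{<c}$, $B_{<c}$ and $\Theta_{>c}$. They are independent of each other and of cell $c$, so they act as private coins in a protocol on that one cell.

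For this protocol, let $\iota=I(Z_c;\Pi\mid\Theta_c)+I(\Theta_c;\Pi\mid Z_c)$ under the null law. Since $\Pr(\tau_j=0)=1/2$, the average of $\iota$ over the cells and the conditioning is at most $4C'/(Jr)$.

For an input triple $w$, let $\psi(w)$ be the unit vector of square roots of the transcript probabilities. Let $\bar\psi$ be its mean under the null law, and let $v=\mathbb E\|\psi-\bar\psi\|^2$ under the same law. The inequality $\|\sqrt p-\sqrt q\|^2\le\mathrm{KL}(p\|q)$ gives
$$\mathbb E\operatorname{Var}(\psi\mid\Theta_c)+\mathbb E\operatorname{Var}(\psi\mid Z_c)\le\iota.$$
On mean-zero functions, the two conditional expectations are projections onto subspaces whose angle has cosine $\rho$. Their sum therefore has norm at most $1+\rho$. Hence the left side is at least $(1-\rho)v$, and
$$v\le\iota/(1-\rho).\tag{16}$$

Split the parties into two sets, with inputs $x$ and $y$. Each coordinate of $\psi(x,y)$ is a nonnegative function of $x$ times a nonnegative function of $y$. By the AM-GM inequality,
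$$\langle\psi(x,y),\psi(x,y')\rangle+\langle\psi(x',y),\psi(x',y')\rangle\ge2\langle\psi(x,y),\psi(x',y')\rangle.$$
All these vectors have unit length, so
$$\|\psi(x,y)-\psi(x,y')\|\le\sqrt2\,\|\psi(x,y)-\psi(x',y')\|.\tag{17}$$

Draw a planted triple $w^*$. Complete its first, second and third entries to triples $w_1,w_2,w_3$, respectively, using the null conditional laws. Each $w_k$ has density at most $K$ with respect to the null law. Thus $\psi(w_k)$ is within $\sigma=\sqrt{Kv}$ of $\bar\psi$ in root mean square.

Let $w'$ be $w_1$ with its second entry taken from $w_2$. By (17), $\psi(w')$ is within $(1+2\sqrt2)\sigma$ of $\bar\psi$. The triple $w^*$ is a hybrid of $w'$ and $w_3$, so (17) puts $\psi(w^*)$ within $7\sigma$ of $\psi(w_3)$. It is therefore within $9\sigma$ of $\psi(w_0)$ for a null triple $w_0$.

For any two inputs, the expectations of $G_j$ differ by at most twice the distance between their vectors $\psi$. The planted and null expectations thus differ by at most $18\sqrt{Kv}$. Applying (16), averaging, and using Jensen's inequality proves (15). ∎

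### E.2. From Learning to Testing

Let $r=\lfloor d/2\rfloor-1$ and $J=\lfloor b/\log_2r\rfloor$. Take $\mathcal X=\{1,\dots,J\}\times\{0,1\}^r$ and $\mathcal Y=\{0,1\}$. The class consists of the classifiers
$$h_{i_1,\dots,i_J}(j,u)=u_{i_j},$$
which read one chosen feature in each group. Then $|\mathcal H|\le2^b$ and $|\mathcal X\times\mathcal Y|\le2^d$.

In every instance below, sector 1 has only label 1, sector 2 has only label 0, and the group is uniform. The *gap* of a classifier is its mean output in sector 1 minus its mean output in sector 2. Its loss equals $(1-\text{gap})/2$.

Run a $0.01$-accurate protocol of cost $C$, and let $f_1,f_2$ be the outputs of the two sectors. For each group $j$, each sector announces its output on a test point from its own distribution in that group. Let $G_j$ be the first announced bit minus the second. The extended protocol costs $C+2J$. In each case we verify three conditions:

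1. The learning protocol is simulated exactly, except with probability $0.01$.
2. The best gap in $\mathcal H$ has expectation at least $0.4$.
3. $N_0:=\frac1J\sum_j\mathbb E\big[\mathbb 1[\tau_j=0]\,G_j\big]\le0.12$.

By the first two conditions and accuracy, $\bar G:=\frac1J\sum_j\mathbb EG_j\ge0.4-0.02-2(0.02)=0.34$. The left side of (15) equals $2\bar G-4N_0\ge0.2$. Therefore
$$C+2J=\Omega\big((1-\rho)Jr/K\big).\tag{18}$$

**The gadget for (i) and (ii).** Let $A,B\in\{0,1\}^k$ have conditionally independent bits given $\Theta$. Under the null law, $\Theta$ is uniform on $[0,1]$ and every bit has mean $\Theta$. Under the planted law, $\Theta$ is uniform on $[0.4,0.6]$, the bits of $A$ have mean $\Theta+0.4$, and those of $B$ have mean $\Theta-0.4$. We may take $K=5$.

Under the null law, the number $X$ of ones in $Z$ is sufficient for $\Theta$. The map $F\mapsto\mathbb E[\mathbb E[F(X)\mid\Theta]\mid X]$ is triangular on polynomials in $X$. Its eigenvalues are $\prod_{i<q}\frac{2k-i}{2k+2+i}$ for $q=0,\dots,2k$, as in the beta-binomial computation of [10]. Thus $\rho^2=k/(k+1)$, and (18) becomes
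$$C+2J=\Omega(Jr/k).\tag{19}$$
A sector's entries in one group form $k$ rows in $\{0,1\}^r$, which will serve as examples.

**Proof of (i).** In each group, a sector's distribution is the product law of its rows given $(\tau,\Theta)$. The two sectors' laws differ in at most one feature, where their means average to $\Theta$. Hence $\Theta$ determines the pooled input distribution, and the server knows it.

Take $k=\lceil6n/J+\log_2(200J)\rceil+1$. Each sector draws $n$ uniform group indices and uses a new row for each, keeping the last row of every group as its test point. By a Chernoff bound, some group runs out of rows with probability at most $0.01$. This gives condition 1.

The classifier that reads feature $\tau_j$ in planted groups and feature 1 elsewhere has expected gap $0.4$, which gives condition 2. In a null group, the two test points are unused and have the same law. Hence $N_0\le\Pr(f_1\ne f_2)\le0.02$.

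For $n\ge b$ we have $k=O((n/b)\log b)$. If also $n\le b\sqrt d$, then $r/k=\Omega(d^{1/4})$, so the term $2J$ in (19) is negligible for large $d$. We obtain $C=\Omega(b^2d/(n\log^2b))$.

**Proof of (ii).** We may assume $C\le J\sqrt d$. Take $k=\lceil200\sqrt d\rceil$, and let each sector's distribution be uniform on its own $Jk$ rows. Each sector can then generate any number of training examples and its test points. Condition 2 holds with the same classifier as in (i).

For a classifier $f$, let $e_m(f)$ be the sum of $f$ over sector $m$'s rows in null groups, minus the mean of that sum given $(\tau,\Theta)$, divided by $Jk$. Condition on $\tau$, $\Theta$, the coins, and sector 2's rows. Then $f_2$ belongs to a fixed family of at most $2^C$ classifiers, while sector 1's rows remain independent. Hoeffding's maximal inequality gives
$$\mathbb E\,e_1(f_2)\le\sqrt{\frac{C\ln2}{2Jk}}\le0.042.$$
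In the same way, $\mathbb E[-e_2(f_1)]\le0.042$. When $f_1=f_2$, the contribution of the null groups to the gap is $e_1(f_2)-e_2(f_1)$. Hence $N_0\le0.084+3\Pr(f_1\ne f_2)\le0.12$. Now (19) gives $C=\Omega(J\sqrt d)$ for large $d$.

**Proof of (iii).** Use a gadget in which $A$ and $B$ are single bits and $\Theta$ is a fair bit. Under the null law, $\Theta=0$ gives $A=0$ and a fair $B$, while $\Theta=1$ gives $B=1$ and a fair $A$. Under the planted law, $(A,B)=(1,0)$. Here $K=4$ and $\rho^2=1/2$.

Each sector has one row per group, and its distribution is uniform on these rows. A planted group has a feature with gap one. A null group has a feature with gap zero, except with probability $2^{-r}$. This gives condition 2.

In a null group every feature has $A\le B$, so $G_j\le0$ whenever $f_1=f_2\in\mathcal H$. Hence $N_0\le0.01$, and (18) gives $C=\Omega(Jr)$ for large $d$. ∎

## Appendix F. Proof of Theorem 7

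We first bound a potential from below using the reference data. We then show that the reference walk predicts each sector's synthetic examples well.

### F.1. A Lower Bound on the Potential

Define
$$\Phi_m(g)=\ln\hat R(e^g)-D_m(g),\qquad\lambda'=1+\ln\big(10\kappa|\mathcal Y|\sqrt T\big).$$
Let $\mathcal G$ be the set of functions reachable in at most $T$ steps of (11). A shorter walk can be padded with steps having $i_t=j_t$, so $|\mathcal G|\le|\mathcal I|^{2T}\le e^{2Tb}$.

**Lemma 12** *With probability at least $1-\xi$ over the reference dataset, $\Phi_m(g)\ge-\lambda'$ for all $m$ and all $g\in\mathcal G$.*

**Proof** Fix $m$ and $g$. Since $|g|\le2\sqrt T$, the function $g-D_m(g)$ is at most $4\sqrt T$, and it has mean zero under $D_m$. Therefore the set $E=\{g\ge D_m(g)-1\}$ has $D_m(E)\ge1/(5\sqrt T)$.

By (10), the projection of $E$ to $\mathcal X$ has $R$-probability at least $q=1/(5\kappa\sqrt T)$. By a Chernoff bound, it contains at least a fraction $q/2$ of the reference inputs, except with probability $e^{-qn_{\rm ref}/8}$. In that case$$\hat R(e^g)\ge\frac q{2|\mathcal Y|}\,e^{D_m(g)-1},$$
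so $\Phi_m(g)\ge-\lambda'$. A union bound over $m$ and $\mathcal G$ completes the proof. ∎

### F.2. Divergence from the Reference Walk

**Lemma 13** *For every reference dataset satisfying the conclusion of Lemma 12,*
$$\mathbb E_{S_m}\mathrm{KL}\big(\pi_{P_m}^{\otimes s_m}\,\|\,\nu_m\big)\le B_m:=\Big(\frac T\beta+\frac{s_m}\alpha\Big)\Big(\frac{\lambda'+2}{\sqrt T}+\frac1{\beta n}\Big).\tag{20}$$

**Proof** Write $P=P_m$ and $D=D_m$. We first control the effect of sampling. Let $P'$ be obtained by replacing the first example $z_1$ of $S_m$ with an independent copy. Each test ranges over an interval of length one, so $|(P-P')(\phi_i)|\le1/n$. By Pinsker's inequality and (4),
$$\beta\|\mu_P-\mu_{P'}\|_1^2\le\Gamma(P,P')\le\|\mu_P-\mu_{P'}\|_1/n.$$
By symmetry among the examples, and since $P'$ is independent of $z_1$,
$$\mathbb E\sum_i\mu_P(i)(P-D)(\phi_i)=\mathbb E\sum_i(\mu_P-\mu_{P'})(i)\,\phi_i(z_1)\le\frac1{\beta n}.\tag{21}$$

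For the analysis only, define a *guided walk*. It follows (11), except that $i_t$ is drawn from $\bar\mu=\mathbb E_{S_m}\mu_P$. This walk is independent of the actual dataset $S_m$. Along it, write $R_t=R_{g_t}$ and
$$\bar\Gamma_t=\mathbb E_{S_m}\Gamma(P,R_t),\qquad\Delta_t=\sum_i(\bar\mu-\mu_{R_t})(i)\,(D-R_t)(\phi_i).$$
Substitute $P-R_t=(D-R_t)+(P-D)$ into (3). Since $\mathbb EP=D$ and $R_t$ is independent of $S_m$, (21) gives
$$\bar\Gamma_t\le\Delta_t+\frac1{\beta n}.$$

For $|F|\le2$, Hoeffding's lemma gives
$$\Phi_m\big(g+F/\sqrt T\big)-\Phi_m(g)=\ln R_g\big(e^{F/\sqrt T}\big)-\frac{D(F)}{\sqrt T}\le-\frac{(D-R_g)(F)}{\sqrt T}+\frac2T.$$
Take $F=\phi_{i_t}-\phi_{j_t}$, take expectations, and sum over $t<T$. Since $\Phi_m(0)=0$ and $\Phi_m(g_T)\ge-\lambda'$, we obtain $\sum_t\mathbb E\Delta_t\le(\lambda'+2)\sqrt T$. Hence
$$\frac1T\sum_{t<T}\mathbb E\bar\Gamma_t\le\frac{\lambda'+2}{\sqrt T}+\frac1{\beta n}.\tag{22}$$

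Now fix $S_m$ and compare two laws of a sequence of test indices, a uniform time, and $s_m$ examples. The first uses the guided walk and draws the examples from $\pi_P$. The second is the experiment that defines $\nu_m$. By data processing and the chain rule,
$$\mathrm{KL}\big(\pi_P^{\otimes s_m}\,\|\,\nu_m\big)\le\sum_{t<T}\mathbb E\,\mathrm{KL}(\bar\mu\|\mu_{R_t})+\frac{s_m}T\sum_{t<T}\mathbb E\,\mathrm{KL}(\pi_P\|\pi_{R_t}),$$
where the expectations are over the guided walk. Convexity and (4) give
$$\mathrm{KL}(\bar\mu\|\mu_{R_t})\le\bar\Gamma_t/\beta,\qquad\mathbb E_{S_m}\mathrm{KL}(\pi_P\|\pi_{R_t})\le\bar\Gamma_t/\alpha.$$
Averaging over $S_m$ and applying (22) proves (20). ∎

### F.3. Overall Cost and Accuracy

Sector $m$ uses Lemma 9(a) with $\delta=\xi^2$ and $L=\lceil2(B_m+1)/\xi^2\rceil$. We have $MT\le2d$, $T\ge d/M$, and $\sum_ms_m\le s+M=O_\epsilon(b)$. The total cost, including the final broadcast, is therefore
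$$O_\epsilon\Big(b+\sum_mB_m\Big)=O_\epsilon\Big(bd\Big(\lambda'\sqrt{\frac Md}+\frac bn\Big)\Big),$$
which is (13).

Suppose the conclusion of Lemma 12 holds. Each sector is then decoded wrongly with probability at most $3\xi^2$. If decoding returns nothing, the server substitutes arbitrary examples. By Markov's inequality, the wrongly decoded sectors have total weight at most $\xi$, except with probability $3\xi$. In that case they change (12) by at most $\xi$.

Apply (H) to the real examples and to the synthetic examples, and apply Lemma 2 to each sector. Except with probability $2\xi$, the objective (12) on the true synthetic examples is uniformly within $4\xi$ of $\mathcal L(h)$.

Thus, except with total probability $6\xi\le\epsilon$, the server minimizes a function that is uniformly within $5\xi$ of $\mathcal L$ on $\mathcal H$. Its output has excess loss at most $10\xi\le\epsilon$. ∎
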